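# NEAR-OPTIMAL TRANSPORT WITH MANY SOURCES PER TARGET: AN EXACT LAW FOR THE CERTIFICATE, AND EXPONENT 8/3 ON THE PLANAR GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A duality gap certifies the cost of a transport plan, whereas applications use the plan itself. We ask how many assignments can be wrong at a given gap. The setting is quadratic transport from $N$ independent sources, drawn from a positive continuous density on a convex body, to $n$ fixed targets with capacities proportional to $N$, in the limit $N\to\infty$. For arbitrary targets in any dimension, we find the exact limiting law of the slacks of the central dual certificate. It is generated by a weighted random spanning tree and independent exponential variables. Now let $\delta n$ be the largest number of assignments that can be changed at excess cost $\varepsilon n$, in the natural cost unit. For uniform sources and a planar square grid of targets, with $N\to\infty$ and then $n\to\infty$, the mean of $\delta$ is $\varepsilon^{3/8}$ up to logarithms as $\varepsilon\to0$. Excess cost therefore grows like $\delta^{8/3}$, in contrast with the $\delta^3$ that Aldous and Percus reported for random matchings and tours. For arbitrary targets and small $\varepsilon$, we prove a fourth-root upper bound controlled by a mean effective resistance and a cube-root upper bound controlled by hitting times. The one-to-one case $N=n$ is not covered.

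## 1 INTRODUCTION

A verifier for optimal transport (OT) reports that a plan costs little more than the optimum. A user who reads the plan as a labelling or an allocation wants to know how many of its decisions are wrong. The two quantities can be far apart, because a long cycle of reassignments can be almost free.

*Verification Asymmetry in Optimal Transport* (Anonymous, 2027, Theorem 7) converts a certificate gap into a bound on plan error. It divides the gap either by the excess cost of the second-best vertex or by the smallest positive reduced cost. Both denominators are extreme statistics, and they degenerate on large random instances. This leaves the following question open:

*On a typical instance, how many assignments can change within a certified gap, and which feature of the geometry determines the answer?*

Aldous & Percus (2003) posed this question for random combinatorial optimization. For minimum matching and the travelling salesman problem, their simulations and cavity calculations indicated that changing a proportion $\delta$ of the solution costs order $\delta^3$, both in the mean-field model and in dimensions two, three and four. We study transport with many independent sources per target, where the question can be answered rigorously.

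**Three contributions.** All three concern the limit in which the number of sources tends to infinity first.

**(1) A sharp planar exponent.** For a square grid of targets, the exponent is $8/3$. The upper and lower bounds match up to logarithms.

**(2) An exact law for the certificate.** For any targets in any dimension, the slacks at the analytic centre of the optimal dual face have an explicit limiting distribution. Its small slacks are governed by the fundamental cuts of a random spanning tree.

**(3) Error bounds for arbitrary targets.** The extreme statistics above can be replaced by random-walk parameters of the cell adjacency network, with absolute constants.

## 2 PROBLEM SETUP AND GAP–ERROR PROFILE

Let $\rho$ be a probability density that is continuous and positive on a convex body $\Omega\subset\mathbb R^d$ and zero outside it. Fix distinct targets $y_1,\dots,y_n\in\mathbb R^d$, where $n\ge2$, and positive weights $m_j$ summing to one. The cost is $c(x,y)=|x-y|^2/2$.

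The sources $X_1,\dots,X_N$ are independent with density $\rho$. An *assignment* $\alpha:[N]\to[n]$ sends exactly $N_j$ sources to target $j$, where $N_j/N\to m_j$. Its cost is $\sum_i c(X_i,y_{\alpha(i)})$. The optimal assignment $\alpha^*$ is almost surely unique, since the costs of two assignments differ by a nonconstant affine function of the sources.

For potentials $v\in\mathbb R^n$, normalized by $v_n=0$, put

$$D_{jk}(x;v)=c(x,y_k)-v_k-c(x,y_j)+v_j,\qquad L_j(v)=\{x\in\Omega: D_{jk}(x;v)\ge0\ \ \forall k\}.$$

There is a vector $v^\circ$ for which each Laguerre cell $L_j(v^\circ)$ has mass $m_j$ (Aurenhammer et al., 1998). Define

$$A_{jk}=\frac1{|y_j-y_k|}\int_{L_j(v^\circ)\cap L_k(v^\circ)}\rho\,dS,\qquad K_{jk}=\frac{nA_{jk}}{A},\qquad \sigma=\frac n{NA},\tag{1}$$

where $A=\sum_{j<k}A_{jk}$. The *cell network* $G$ has vertex set $[n]$ and an edge of conductance $K_{jk}$ whenever $K_{jk}>0$. We then write $j\sim k$. The network is connected, and its conductances sum to $n$. The number $\sigma$ is the natural cost unit: about two sources per target are within cost $\sigma$ of switching cells.

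**Definition 1** (Gap–error profile)**.** Let

$$\delta_N(\varepsilon)=\frac1n\max\Big\{\#\{i:\alpha(i)\ne\alpha^*(i)\}:\ \operatorname{cost}(\alpha)-\operatorname{cost}(\alpha^*)\le\varepsilon n\sigma\Big\}.$$

Theorem 5 shows that $\delta_N(\varepsilon)$ converges in law as $N\to\infty$. We write $\delta(\varepsilon)$ for the mean of the limit.

**Definition 2** (Central certificate)**.** The *slack* from $j$ to $k$ is

$$s_{jk}(v)=\sigma^{-1}\min_{i:\alpha^*(i)=j}D_{jk}(X_i;v).$$

The optimal duals are the $v$ for which all slacks are nonnegative. The *central certificate* $\widehat v$ is the optimal dual maximizing $\sum_{j\ne k}\log s_{jk}(v)$. The *margin* of a source $i$ with $\alpha^*(i)=j$ is $\min_{k\ne j}D_{jk}(X_i;\widehat v)/\sigma$.

The excess cost of $\alpha$ equals $\sum_iD_{\alpha^*(i)\alpha(i)}(X_i;\widehat v)$, a sum of nonnegative terms. Hence, for every $\lambda>0$,

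$$n\,\delta_N(\varepsilon)\le\#\{\text{sources of margin}\le\lambda\}+\varepsilon n/\lambda.\tag{2}$$

The right side also bounds the mass moved by a fractional plan with the same gap, each source having unit mass.

## 3 FROM CERTIFICATE GAP TO PLAN ERROR

### 3.1 The planar exponent

**Theorem 3** (Exponent $8/3$ on the square grid)**.** *Let $\rho$ be uniform on $[0,\ell]^2$. Let the $n=\ell^2$ targets be the centres of the unit squares, with equal weights. There are absolute constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,*

$$\frac{\varepsilon^{3/8}}{(\log 1/\varepsilon)^{C}}\ \le\ \liminf_{\ell\to\infty}\delta(\varepsilon)\ \le\ \limsup_{\ell\to\infty}\delta(\varepsilon)\ \le\ \varepsilon^{3/8}(\log 1/\varepsilon)^{C}.$$

The upper bound comes from (2). The lower bound exhibits near-optimal assignments that differ from $\alpha^*$ along edge-disjoint cycles, each of length about $\varepsilon^{-5/8}$. So no analysis of the gap can give a better exponent on these instances.

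### 3.2 Arbitrary targets

Let $\pi(j)=\sum_kK_{jk}/(2n)$ be the stationary law of the random walk on $G$, and let $T_B$ be its hitting time of a vertex set $B$. Set

$$\kappa=\sum_{j,k}\pi(j)\pi(k)R_{\rm eff}(j,k),\qquad \tau=\max_{B\ne\emptyset}\frac{|B|}n\,\mathbb E_\pi T_B .$$

**Theorem 4** (Network bounds on plan error)**.** *There is an absolute constant $C$ such that, in the setting of Section 2 and for every $\varepsilon>0$,*

$$\delta(\varepsilon)\le C\Big(\min\big\{(\kappa\varepsilon)^{1/4},\ \tau^{1/6}\varepsilon^{1/3}\big\}+\varepsilon^{1/2}\Big).$$

If $t_{\rm rel}$ is the inverse spectral gap of the walk, then $\kappa\le t_{\rm rel}$ and $\tau\le t_{\rm rel}/(n\min_j\pi(j))$. Thus $\tau$ is bounded for expanders with comparable weighted degrees. The parameter $\kappa$ is also bounded for cubic grids in each dimension $d\ge3$.

## 4 THE LAW OF THE CERTIFICATE

Both theorems rest on an exact description of the central certificate. A *circulation* is an antisymmetric function $f_{jk}$ on adjacent pairs with $\sum_kf_{jk}=0$ for every $j$.

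**Theorem 5** (Spanning-tree representation)**.** *In the setting of Section 2, as $N\to\infty$, the slacks $(s_{jk}(\widehat v))_{j\sim k}$ converge in law to the array $(a_{jk})$ generated as follows.*

1. *Draw a spanning tree $\mathcal T$ of $G$ with probability proportional to $\prod_{e\in\mathcal T}K_e$.*
2. *For each edge $e=\{j,k\}\notin\mathcal T$, draw independent exponentials $a_{jk},a_{kj}$ of rate $K_e$, and set $f_{jk}=1/a_{jk}-1/a_{kj}$.*
3. *Extend $f$ to the tree edges in the unique way that makes it a circulation.*
4. *For each $e=\{j,k\}\in\mathcal T$, draw an independent exponential $r_e$ of rate $K_e$. Let $a_{jk},a_{kj}$ be the unique positive solution of*
$$a_{jk}+a_{kj}=r_e,\qquad 1/a_{jk}-1/a_{kj}=f_{jk}.$$

*Jointly, for each ordered pair $j\sim k$, the values $D_{jk}(X_i;\widehat v)/\sigma$ with $\alpha^*(i)=j$ converge to the point $a_{jk}$ together with a conditionally independent Poisson process of rate $K_{jk}$ on $(a_{jk},\infty)$.*

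*View each limiting point as an arc from $j$ to $k$, with cost equal to its value. Then $n\delta_N(\varepsilon)$ converges in law to the largest size of a set of arcs with total cost at most $\varepsilon n$ and with equal in-degree and out-degree at every target.*

For $e\in\mathcal T$, let $\operatorname{cut}(e)$ be the set of edges of $G$ joining the two components of $\mathcal T\setminus e$, including $e$. The flow on $e$ is a signed sum of independent heavy-tailed flows over the rest of this cut. A large flow forces a small slack. Writing $K(\cdot)$ for total conductance, we are led to

$$H(\lambda)=\mathbb E\sum_{e\in\mathcal T}\min\{1,\lambda K(\operatorname{cut}e)\}.$$

**Corollary 6** (Cuts determine margins)**.** *Let $\Lambda(\lambda)$ be the expected number of limiting points in $[0,\lambda]$. For an absolute constant $c>0$,*

$$c\,(H(\lambda)+\lambda n)\le\Lambda(\lambda)\le24H(\lambda)+4\lambda n.$$

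*Consequently, for all $\lambda>0$,*

$$\delta(\varepsilon)\le 24H(\lambda)/n+4\lambda+\varepsilon/\lambda.\tag{3}$$

In the plane, a fundamental cut is dual to a cycle formed by a loop-erased random walk. Its size exceeds $p$ with probability about $p^{-3/5}$. Balancing $\lambda^{3/5}$ against $\varepsilon/\lambda$ gives the exponent $3/8$.

## 5 RELATED WORK

**Near-optimal solutions.** Aldous (2001) proved that near-optimal mean-field assignments are close to the optimum, without a rate. Aldous et al. (2008) established exponent two for minimal spanning trees. Chatterjee & Ray (2024) study the stability of random optimizers under small perturbations. The cubic prediction of Aldous & Percus (2003) concerns one-to-one matchings and tours. Theorem 3 shows that it does not extend to the planar transport model considered here.

**Trees in assignment problems.** Simulations by Middleton (2000) and Caracciolo et al. (2021) give fractal dimension close to $5/4$ for excitations of planar bipartite models. The latter also find a size exponent close to $3/5$ and point to loop-erased walk. Caracciolo et al. (2026) study spanning trees in the assignment problem and their connection with $\mathrm{SLE}_2$. The closest method is that of Mordant (2026). For independent uniform costs, he changes variables to a shortest-path dual and obtains a directed matrix-tree factor. That dual is a vertex of the optimal face and has $n-1$ zero slacks. We use an interior point, whose small slacks carry the information needed in (2).

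**Cell networks and tree identities.** The conductances $A_{jk}$ form the Hessian of the semi-discrete dual problem (Kitagawa et al., 2019). Random walks on cells appear in Feng (2026), and sources near cell faces in Jeon (2026). Our change of variables is a smooth relative of the tiling of a zonotope by bases (Shephard, 1974; An et al., 2014). The proof of Theorem 4 adapts the third-moment idea of Lawler (1988). The planar tail exponent $3/5$ is known (Barlow et al., 2021). We rederive it along with the covering estimates that the lower bound needs.

## 6 DISCUSSION: WHAT THE EXACT LAW ADDS

**How much error do four-edge cycles reveal?** A four-edge transport cycle exchanges two sources. In the limit, an exchange across $e=\{j,k\}$ costs at least $a_{jk}+a_{kj}$, which is at most $\lambda$ with probability at most $\lambda K_e$. So $O(\lambda n)$ sources, on average, belong to exchanges of cost at most $\lambda$. Disjoint exchanges therefore reach a mean error of only $O(\varepsilon^{1/2})$. On the planar grid, longer cycles account for almost all of the worst-case error at small gaps.

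**Why use the central certificate?** It is defined from the instance alone and does not depend on $\varepsilon$. Once it is known, (2) is a deterministic bound for that instance. Theorem 3 shows that on the planar grid this one certificate gives the correct mean error, up to logarithms, at every small tolerance.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** We take $N\to\infty$ before $n\to\infty$ and give no rate for the first limit. Bounded capacities, including $N=n$, are not covered, and the original models of Aldous and Percus are not settled here. The matching lower bound is proved only for the planar grid, with unspecified logarithmic factors. We do not know whether a cube-root bound holds on all networks without the parameter $\tau$.

**Conclusion.** With many independent sources per target, the central dual certificate has an explicit limiting law. It reduces upper bounds on plan error to the fundamental cuts of a random spanning tree. On the planar grid the reduction is sharp, and the exponent is $8/3$.

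## REPRODUCIBILITY STATEMENT

The paper has no experiments. All proofs are in Appendix A. They use the matrix-tree theorem, Wilson's algorithm (Wilson, 1996) and elementary electrical network theory. The published estimates for the planar spanning tree are stated at the start of Appendix A.4.

## REFERENCES

D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18, 2001.

D. Aldous, C. Bordenave, and M. Lelarge. Near-minimal spanning trees: a scaling exponent in probability models. *Ann. Inst. H. Poincaré Probab. Statist.*, 44, 2008.

D. Aldous and A. G. Percus. Scaling and universality in continuous length combinatorial optimization. *PNAS*, 100, 2003.

Y. An, M. Baker, G. Kuperberg, and F. Shokrieh. Canonical representatives for divisor classes on tropical curves and the matrix-tree theorem. *Forum Math. Sigma*, 2, 2014.

Anonymous. Verification asymmetry in optimal transport. Submitted to ICLR, 2027.

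F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

M. T. Barlow, D. A. Croydon, and T. Kumagai. Quenched and averaged tails of the heat kernel of the two-dimensional uniform spanning tree. *Probab. Theory Relat. Fields*, 181, 2021.

M. T. Barlow and R. Masson. Spectral dimension and random walks on the two dimensional uniform spanning tree. *Comm. Math. Phys.*, 305, 2011.

S. Caracciolo, R. Fabbricatore, M. Gherardi, R. Marino, G. Parisi, and G. Sicuro. Criticality and conformality in the random dimer model. *Phys. Rev. E*, 103, 2021.

S. Caracciolo, G. Sicuro, and A. Sportiello. Spanning trees in the assignment problem: two theorems and two conjectures. arXiv:2608.22308, 2026.

S. Chatterjee and S. Ray. On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513, 2024.

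S. Feng. Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304, 2026.

J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.

R. Kenyon. The asymptotic determinant of the discrete Laplacian. *Acta Math.*, 185, 2000.

J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*, 21, 2019.

G. F. Lawler. Loop-erased self-avoiding random walk in two and three dimensions. *J. Stat. Phys.*, 50, 1988.

G. F. Lawler. The probability that planar loop-erased random walk uses a given edge. *Electron. Commun. Probab.*, 19, 2014.

A. A. Middleton. Disorder-induced topological defects in a d = 2 elastic medium at zero temperature. *Phys. Rev. B*, 61, 2000.

G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

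R. Pemantle. Choosing a spanning tree for the integer lattice uniformly. *Ann. Probab.*, 19, 1991.

G. C. Shephard. Combinatorial properties of associated zonotopes. *Canad. J. Math.*, 26, 1974.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

## A PROOFS

### A.1 Proof of Theorem 5

Let $\vec E$ be the set of ordered adjacent pairs, let $M=|\vec E|$, and write $(\nabla w)_{jk}=w_j-w_k$.

**Step 1: a change of variables.** Let $\Sigma$ be the set of $a\in(0,\infty)^{\vec E}$ for which $f_{jk}=1/a_{jk}-1/a_{kj}$ is a circulation. Consider the map

$$(w,a)\mapsto t=a-\nabla w,\qquad w\in\mathbb R^{n},\ w_n=0,\ a\in\Sigma.$$

The circulation condition says that $w$ is a critical point of the strictly concave function $w'\mapsto\sum_{\vec E}\log(t+\nabla w')_{jk}$. Hence the map is injective. We claim that

$$dt=dw\,\omega(da),\qquad \omega=\sum_{T}\ \prod_{\{j,k\}\notin T}da_{jk}\,da_{kj}\prod_{e\in T}dr_e.\tag{4}$$

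The sum is over spanning trees. In the term for $T$, the point $a\in\Sigma$ is determined from the displayed coordinates by steps 3 and 4 of the theorem.

To prove (4), fix the sums $r_e=a_{jk}+a_{kj}=t_{jk}+t_{kj}$. Orient each edge and write $a_e,t_e,f_e$ for its forward coordinates. The function $x\mapsto1/x-1/(r_e-x)$ is a decreasing diffeomorphism from $(0,r_e)$ onto $\mathbb R$, so $a_e$ is a function of $f_e$. Put $J=\operatorname{diag}(|da_e/df_e|)$.

Fix a spanning tree $T_0$, and let $\Gamma$ have its fundamental cycles as columns. The circulations are then the vectors $f=\Gamma g$. The linear maps $t\mapsto(t|_{T_0},\Gamma^\top t)$ and $w\mapsto\nabla w|_{T_0}$ have determinant $\pm1$, and $\Gamma^\top\nabla=0$. So the absolute Jacobian of $(w,g)\mapsto t$ is $\det(\Gamma^\top J\Gamma)$.

The maximal minors of $\Gamma$ are $\pm1$ on complements of spanning trees and zero otherwise. Cauchy–Binet gives

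$$\det(\Gamma^\top J\Gamma)=\sum_T\prod_{e\notin T}J_e.$$

The same fact gives $dg=\prod_{e\notin T}df_e$ for each $T$. Since $J_e\,df_e=da_e$, this proves (4).

**Step 2: thin strips.** For all $j\ne k$, as $v\to v^\circ$ and $h,h'\downarrow0$,

$$\frac1{|y_j-y_k|}\int_{\{D_{jk}(\cdot;v)=h\}}\rho\ \mathbf 1\{D_{jl}(\cdot;v)>h'\ \ \forall l\ne j,k\}\,dS\ \longrightarrow\ A_{jk}.\tag{5}$$

This follows from dominated convergence once two degeneracies are excluded. First, the hyperplane $\{D_{jk}(\cdot;v^\circ)=0\}$ separates two cells of positive mass. It therefore passes through the interior of $\Omega$ and meets $\partial\Omega$ in a null set. Second, it differs from $\{D_{jl}(\cdot;v^\circ)=0\}$. Otherwise the three targets would be collinear and the middle one would have a null cell.

By the coarea formula, the strip $\{x\in L_j(v):D_{jk}\le h\}$ has mass $(A_{jk}+o(1))h$, and two strips in the same cell overlap in mass $o(h)$. The same argument applies at every $v$ near $v^\circ$. So the cell masses $m_j(v)$ are $C^1$ there, and the Jacobian of $(m_j(v))_{j<n}$ at $v^\circ$ is the reduced Laplacian with conductances $A_{jk}$. Since $K=N\sigma A$ edgewise, its determinant is $Z/(N\sigma)^{n-1}$, where $Z=\sum_T\prod_{e\in T}K_e$.

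**Step 3: the limiting density.** Let $\widetilde v$ maximize the sum of $\log s_{jk}$ over adjacent pairs only. Fix $b<\infty$, and let $U_N$ be neighbourhoods of $v^\circ$ that shrink sufficiently slowly. For a list $(i_{jk})_{\vec E}$ of distinct source indices, put $t_{jk}=D_{jk}(X_{i_{jk}};0)/\sigma$. Consider the event on which the following hold.

- We have $t=a-\nabla v/\sigma$ for some $v\in U_N$ and $a\in\Sigma\cap(0,b]^{\vec E}$.
- We have $D_{jl}(X_{i_{jk}};v)>b\sigma$ for all $(j,k)\in\vec E$ and $l\ne j,k$.
- For each $j$, exactly $N_j-\deg(j)$ of the unlisted sources lie in
$$L_j'=\{x\in L_j(v):D_{jk}(x;v)>\sigma a_{jk}\ \ \forall k\sim j\}.$$

On this event, assigning each source to its cell meets the capacities, so this assignment is $\alpha^*$. Source $i_{jk}$ is the unique minimizer defining $s_{jk}(v)=a_{jk}$, and $v=\widetilde v$. In particular, the events for different lists are disjoint.

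We compute the probability of their union. There are $(1+o(1))N^M$ lists. Given $t$, integrating source $i_{jk}$ over its hyperplane contributes $\sigma(A_{jk}+o(1))$, by (5). Together these factors give $(1+o(1))\prod_{\vec E}K_{jk}$.

By Step 2, $L_j'$ has mass $m_j(v)-N^{-1}(\sum_kK_{jk}a_{jk}+o(1))$. The unlisted sources therefore contribute

$$(1+o(1))\,e^{-\sum_{\vec E}K_{jk}a_{jk}}\ (N-M)!\prod_j\frac{m_j(v)^{N_j-\deg j}}{(N_j-\deg j)!}.$$

All errors are uniform in $v$ and $a$.

By (4), $dt=\sigma^{-(n-1)}dv\,\omega(da)$. Change variables from $v$ to the cell masses. The multinomial factor integrates over the simplex to $(N-M)!/(N-M+n-1)!\sim N^{-(n-1)}$, and the integral concentrates at $(m_j)$. Using the determinant from Step 2, the integral over $v$, including the factor $\sigma^{-(n-1)}$, tends to $1/Z$.

On the union of the events, the law of $a$ therefore converges in total variation to the restriction to $(0,b]^{\vec E}$ of

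$$Z^{-1}\prod_{\vec E}K_{jk}e^{-K_{jk}a_{jk}}\ \omega(da).\tag{6}$$

In the term for $T$, a non-tree edge contributes two exponential densities. A tree edge contributes $K_e\cdot K_ee^{-K_er_e}dr_e$. Thus (6) is exactly the probability law in the theorem. Since it has total mass one and $b$ is arbitrary, the adjacent slacks at $\widetilde v$ converge to it in total variation. The union of the events has probability tending to one as $N\to\infty$ and then $b\to\infty$.

**Step 4: the other sources.** Condition on one of the events, on the listed sources, and on $\alpha^*$. The remaining sources assigned to $j$ are independent, with law $\rho$ conditioned on $L_j'$. By (5) and Poisson approximation, their values $D_{jk}/\sigma$ in $[0,b]$ converge in total variation to the stated Poisson processes. With probability tending to one, no source has a value at most $b$ towards a nonadjacent target or towards two targets.

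Take $b>\varepsilon n$. Assignments of excess cost at most $\varepsilon n\sigma$ then correspond to balanced sets of arcs of total cost at most $\varepsilon n$. Letting $b\to\infty$ gives the convergence of $\delta_N(\varepsilon)$.

Finally, the nonadjacent slacks at $\widetilde v$ tend to infinity in probability. Their logarithms are thus asymptotically constant on the bounded polytope $\{w:w_n=0,\ a+\nabla w\ge0\}$. On that polytope, the adjacent part of the objective is strongly concave, uniformly for $a\le b$. Hence $(\widehat v-\widetilde v)/\sigma\to0$ in probability, and the limits hold at $\widehat v$ too. ∎

### A.2 Proof of Corollary 6

Condition on $\mathcal T$. The flows on non-tree edges are independent and symmetric, and

$$c\min\{1,K_e/x\}\le\mathbb P(|f_e|\ge x)\le2K_e/x.\tag{7}$$

The upper bound holds because $|f_e|\le1/\min(a_{jk},a_{kj})$. For the lower bound, use the event $a_{jk}\le1/(x+K_e)$, $a_{kj}\ge1/K_e$.

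It follows that $\mathbb E[f_e^2;|f_e|<x]\le4K_ex$. For a tree edge $e$, truncating the summands at $x$ and applying Chebyshev's inequality gives

$$\mathbb P(|f_e|\ge x)\le6K(\operatorname{cut}(e)\setminus e)/x.$$

If one of the two slacks of $e$ is at most $\lambda$, then $r_e\le4\lambda$ or $|f_e|\ge1/(2\lambda)$. This has probability at most $12\lambda K(\operatorname{cut}e)$. Tree slacks thus contribute at most $24H(\lambda)$ to $\Lambda(\lambda)$. Non-tree slacks contribute at most $2\lambda n$, and so do the Poisson points. This proves the upper bound. The argument for (2), applied to the limiting arcs, gives (3).

For the lower bound, each $a_{jk}$ is stochastically dominated by an exponential of rate $K_{jk}$. Hence $\Lambda(\lambda)\ge2\lambda n$. Also, a tree edge has a slack at most $\lambda$ whenever $r_e\le\lambda$ or $|f_e|\ge1/\lambda$. By Lévy's inequality for symmetric sums, the latter event has at least half the probability that some summand has modulus at least $1/\lambda$. With (7), the union of the two events has probability at least $c'\min\{1,\lambda K(\operatorname{cut}e)\}$. ∎

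### A.3 Proof of Theorem 4

**Reduction to subtrees.** Let $z_0,z_1,\dots$ be independent with law $\pi$, and independent of $\mathcal T$. Let $B_i$ be the vertex set of the subtree spanned by $z_0,\dots,z_i$, and put $S_q=\mathbb E|B_q|-1$.

Suppose the lighter side of a tree edge $e$ has $\pi$-mass $x$. Then $K(\operatorname{cut}e)\le2nx$. The edge lies in the $q$-th subtree with probability at least $\frac12(1-(1-x)^q)\ge\frac14\min\{1,qx\}$. Hence

$$H(\lambda)\le4\min\{1,2\lambda n\}\,S_{\lceil2\lambda n\rceil}.\tag{8}$$

**An energy that decreases along branches.** For $B\ne\emptyset$, let $Q(B)=\langle\pi,G_B\pi\rangle$, where $G_B$ is the inverse Laplacian with zero boundary values on $B$. Equivalently, $Q(B)=\mathbb E_\pi T_B/(2n)$ is the least energy of a unit flow from $\pi$ to $B$. Put $K(w)=\sum_kK_{wk}$. The Schur complement formula gives

$$Q(B)-Q(B\cup\{w\})=R_{\rm eff}(w,B)\,\mathbb P_\pi(T_w<T_B)^2\ \ge\ \frac{\mathbb P_\pi(T_w<T_B)^2}{K(w)}.\tag{9}$$

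For $w\notin B_{i-1}$, let $B_{i,w}$ consist of $B_{i-1}$ and the tree path from $w$ to $B_{i-1}$, with $w$ itself omitted. Put $p_{i,w}=\mathbb P_\pi(T_w<T_{B_{i,w}})$. By Wilson's algorithm, given $B_{i-1}$ and this path, $w$ belongs to $B_i$ with probability $p_{i,w}$.

Add the vertices of each branch one at a time, outward from $B_{i-1}$. The set present just before $w$ is added is then $B_{i,w}$. Let $\chi_{i,w}\in\{0,1\}$ depend only on $i$ and $B_{i,w}$, and vanish outside $k$ fixed values of $i$. Call an addition *counted* if $\chi_{i,w}=1$. Let $\Delta$ be the expected total decrease of $Q$ at counted additions. By (9),

$$\Delta\ge\mathbb E\sum_{i,w}\chi_{i,w}\,p_{i,w}^3/K(w).$$

Since $(\sum_wK(w)^{1/2})^2\le2n^2$, Hölder's inequality bounds the expected number of counted additions:

$$\mathbb E\sum_{i,w}\chi_{i,w}\,p_{i,w}\le\Delta^{1/3}\Big(k\sum_wK(w)^{1/2}\Big)^{2/3}\le(2k^2n^2\Delta)^{1/3}.\tag{10}$$

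**The resistance bound.** Count the additions with $k\le i<2k$. The electrical flow from $\pi$ to the empirical law of $z_0,\dots,z_{k-1}$ has mean energy $\kappa/(2k)$. So $\Delta\le\mathbb EQ(B_{k-1})\le\kappa/(2k)$. Summing (10) over dyadic $k$ gives $S_q\le C(\kappa qn^2)^{1/3}$. By (8),

$$H(\lambda)\le Cn(\kappa\lambda)^{1/3}.$$

Now apply (3) with $\lambda=\min\{\varepsilon^{3/4}\kappa^{-1/4},\varepsilon^{1/2}\}$.

**The hitting-time bound.** Count the additions with $i\le q$ and $|B_{i,w}|\ge s$. Then $\Delta\le\tau/(2s)$, so $S_q\le s+(q^2n^2\tau/s)^{1/3}$. Taking $s=\tau^{1/4}(qn)^{1/2}$ and using (8) gives

$$H(\lambda)\le Cn\,\tau^{1/4}\lambda^{1/2}.$$

Apply (3) with $\lambda=\min\{\varepsilon^{2/3}\tau^{-1/6},\varepsilon^{1/2}\}$. ∎

### A.4 Proof of Theorem 3

Here $G$ is the $\ell\times\ell$ grid, with constant conductance $\ell/(2(\ell-1))\to1/2$. Diameters below are in the $\ell^\infty$ norm, and an $R$-box is an axis-parallel square of side $R$.

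**Published inputs.** Away from the boundary, $\mathcal T$ converges locally to the uniform spanning tree $\mathcal U$ of $\mathbb Z^2$. This tree is one-ended, invariant under lattice symmetries, and ergodic under translations. Its planar dual $\mathcal U^*$ has the same law (Pemantle, 1991).

Let $\mathcal B(x,r)$ be the ball in the tree metric. There are constants $c,C>0$ such that, for all $r,u\ge1$,

$$\mathbb P\big(|\mathcal B(0,r)|<r^{8/5}/u\ \text{ or }\ \operatorname{diam}\mathcal B(0,r)>u\,r^{4/5}\big)\le Ce^{-cu^c}.\tag{11}$$

This is due to Barlow & Masson (2011), combined with the fact that loop-erased walk to distance $R$ has expected length of order $R^{5/4}$ (Kenyon, 2000; Lawler, 2014).

**Conventions.** Put $\lambda=\varepsilon^{5/8}$ and $p=1/\lambda$. Write $X\lessapprox Y$ if $X\le Y(\log p)^C$ for an absolute constant $C$ and all large $p$.

By (11), outside an event of probability $p^{-10}$, we have

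$$|\mathcal B(x,r)|\gtrapprox r^{8/5},\qquad\operatorname{diam}\mathcal B(x,r)\lessapprox r^{4/5}\tag{12}$$

in both trees, for all $|x|\le p^3$ and $1\le r\le p^2$. Deterministic claims below are made on this event, for scales $1\le R\le p$ and objects within distance $p^2$ of the origin. The exceptional probability is negligible in every estimate.

Removing a tree edge leaves one finite component, its *finite side*. Call the edge *$R$-deep* if this side has diameter at least $R$. For a non-tree edge $e$, let $C_e$ be its fundamental cycle. The finite side of the dual edge $e^*$ in $\mathcal U^*$ consists of the faces enclosed by $C_e$, so it has diameter $\operatorname{diam}C_e-1$.

**Lemma 7.** *On the event (12), the following hold in both trees.*

(a) *A tree path of diameter at least $R$ has length $\gtrapprox R^{5/4}$. A tree path of diameter at most $R$ has length $\lessapprox R^{5/4}$. For $1\le r\le R$, a tree path of length $\lessapprox R^{5/4}$ is covered by $\lessapprox(R/r)^{5/4}$ boxes of side $r$.*

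(b) *The $R$-deep edges in an $R$-box lie on $\lessapprox1$ tree paths, each of length $\lessapprox R^{5/4}$.*

(c) *An $R$-box contains $\lessapprox R^{5/4}$ non-tree edges $e$ with $\operatorname{diam}C_e\ge R$.*

*Proof.* (a) The first claim follows from the diameter bound in (12). So does the third, after cutting the path into pieces of length about $r^{5/4}$. For the second, take points spaced about $3R^{5/4}$ apart along the path. Their tree balls of radius $R^{5/4}$ are disjoint, have size $\gtrapprox R^2$, and all lie in a box of side $\lessapprox R$. So there are $\lessapprox1$ such points.

(b) We may assume that $R$ exceeds a large power of $\log p$, since otherwise single edges serve as the paths. Choose an integer $s$ with $R^{5/4}\lessapprox s\le R^{5/4}$ such that tree balls of radius $2s$ have diameter less than $R$. In the concentric $5R$-box, choose a maximal set of vertices at pairwise tree distance greater than $s$. By (12), this net has $\lessapprox1$ points.

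On each side of an $R$-deep edge there is a vertex at tree distance $2s$ from the corresponding endpoint. That vertex lies in the larger box, so it is within tree distance $s$ of a net point. The net point is on the same side of the edge. Hence the edge lies on a path of length at most $6s+1$ between two net points.

(c) Apply (b) to the dual tree. ∎

For a fixed lattice edge $e$, let $q(R)=\mathbb P(e\in\mathcal U\text{ and }e\text{ is }R\text{-deep})$. Then

$$R^{-3/4}\lessapprox q(R)\lessapprox R^{-3/4}.\tag{13}$$

The upper bound follows from Lemma 7(b) and stationarity. For the lower bound, follow the tree path from the origin to infinity. Between its first visits to distances $R$ and $2R$, it has $\gtrapprox R^{5/4}$ edges. All are $R$-deep and lie in a fixed box of side $O(R)$.

**Upper bound.** Suppose a tree edge is not $R$-deep. Its cut is dual to a fundamental cycle of $\mathcal U^*$ of diameter at most $R+1$. By Lemma 7(a), the cut has $\lessapprox R^{5/4}$ edges. Splitting dyadically by the diameter of the finite side and using local convergence,

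$$\limsup_{\ell\to\infty}\frac{H(\lambda)}n\ \lessapprox\ \sum_{\text{dyadic }R\le 2p^{4/5}}\lambda R^{5/4}R^{-3/4}+q(p^{4/5})\ \lessapprox\ \lambda^{3/5}.$$

Since $\lambda^{3/5}=\varepsilon/\lambda=\varepsilon^{3/8}$, inequality (3) gives the upper bound.

**Lower bound.** We look for non-tree edges whose flow dominates all other contributions along their fundamental cycles. Every slack in the direction of that flow is then small.

We choose three powers $u_1,u_2,u_3$ of $\log p$, in this order, and set $R=p^{4/5}/u_3$ and $R'=u_2R$. Implicit constants may depend on the powers already chosen, but not on later ones.

*Candidates.* Call a non-tree edge $e$ a *candidate* if $R\le\operatorname{diam}C_e\le u_1R$. By duality and (13), we can choose $u_1$ so that a fixed edge is a candidate with probability $\gtrapprox R^{-3/4}$.

*Avoiding large cuts.* Call a candidate *exposed* if its cycle contains an $R'$-deep edge. Take $u_2\ge u_1$. By Lemma 7(a) and (b), the $R'$-deep edges within distance $R'$ of an $R'$-box are covered by $\lessapprox(R'/R)^{5/4}$ boxes of side $R$. By Lemma 7(c), each of these has $\lessapprox R^{5/4}$ candidates within distance $u_1R$.

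So an $R'$-box contains $\lessapprox R'^{5/4}$ exposed candidates. By stationarity, a fixed edge is an exposed candidate with probability $\lessapprox u_2^{-3/4}R^{-3/4}$. Choose $u_2$ so that this is at most half the probability of being a candidate. Unexposed candidates then still have probability $\gtrapprox R^{-3/4}$.

*Counting rivals.* A *rival* of $e$ is another non-tree edge whose fundamental cycle shares an edge with $C_e$. Equivalently, it lies in the cut of some tree edge of $C_e$. Let $e$ be an unexposed candidate. All its rivals are within distance $R'+1$ of $C_e$. By Lemma 7(c), those with cycle diameter at least $R$ number $\lessapprox R^{5/4}$.

For dyadic $r<R$, a rival with cycle diameter in $[r,2r)$ lies within distance $2r$ of $C_e$. By Lemma 7(a), this neighbourhood is covered by $\lessapprox(R/r)^{5/4}$ boxes of side $r$. By Lemma 7(c), each contains $\lessapprox r^{5/4}$ such rivals. Summing over $r$, the edge $e$ has $\lessapprox R^{5/4}$ rivals. Choose $u_3$ so that this number is at most $p/(\log p)^2$.

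*Dominant cycles.* Give the non-tree edges the independent flows of Theorem 5, with conductance $1/2$. Call an unexposed candidate $e$ *dominant* if

$$|f_e|>2p\qquad\text{and}\qquad\sum_{e'\text{ rival of }e}|f_{e'}|<p.$$

Given the tree, the two conditions are independent. By (7), the first has probability at least $c\lambda$. Also by (7), $\mathbb E\min\{|f_{e'}|,p\}\le1+\log p$. Markov's inequality then shows that the second has probability at least $1/2$ for large $p$.

On every edge of a dominant cycle, the total flow in the direction of $f_e$ exceeds $p$. The slack in that direction is therefore less than $\lambda$. Two dominant cycles cannot share an edge, because their non-tree edges would be rivals. By Lemma 7(a), the expected total length $\theta$ of dominant cycles per lattice site satisfies

$$\theta\ \gtrapprox\ R^{-3/4}\cdot\lambda\cdot R^{5/4}\ \gtrapprox\ \lambda^{3/5}=\varepsilon^{3/8}.$$

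*Returning to the finite grid.* For fixed $\varepsilon$, dominance is determined by the tree and the non-tree flows in a bounded window. That window contains the cycle and the cuts of all its edges. The conclusions about slacks and disjointness therefore hold in the finite grid, away from its boundary.

The total length of these cycles, divided by $n$, converges in probability to $\theta$. Indeed, every subsequential limit of the spatial empirical law of the marked tree is a random stationary law whose mean is the law of $\mathcal U$ with independent marks. That mean law is ergodic, hence extremal, so the limit equals it almost surely.

Select dominant cycles one at a time, stopping before their total length exceeds $\varepsilon^{3/8}n$. Along each selected cycle, take the cheapest arc on each edge in the direction of the flow. These arcs are distinct and balanced, and their total cost is at most $\lambda\varepsilon^{3/8}n=\varepsilon n$. Cycle lengths are bounded independently of $\ell$, so Theorem 5 gives

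$$\liminf_{\ell\to\infty}\delta(\varepsilon)\ \ge\ \min\{\theta,\varepsilon^{3/8}\}\ \gtrapprox\ \varepsilon^{3/8}.\qquad∎$$
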